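\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}

\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the rank of quaternion algebras: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short self-contained proof of Lysikov's theorem that a non-split quaternion algebra over a field of characteristic other than $2$ has rank $8$. The upper bound comes from a single identity, which writes the product as a sum of two bilinear maps of rank at most $4$. The same identity yields a proof of Lysikov's second theorem, that such an algebra has infinitely many inequivalent optimal algorithms.
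\end{abstract}

\begin{definition}
Let $V$ be a finite-dimensional vector space. A \emph{bilinear algorithm} of length $r$ for a bilinear map $\varphi\colon V\times V\to V$ is a representation
\begin{equation}
\varphi(x,y)=\sum_{s=1}^r f_s(x)g_s(y)z_s,\qquad f_s,g_s\in V^{*},\ z_s\in V.
\end{equation}
The least possible $r$ is the \emph{rank} of $\varphi$, and an algorithm attaining it is \emph{optimal}. For an algebra $H$, we write $R(H)$ for the rank of its multiplication.
\end{definition}

\begin{definition}
Let $F$ be a field with $\mathop{\mathrm{char}}F\neq2$. A \emph{quaternion algebra} over $F$ is an associative algebra $H$ with a basis $E=\{1,i,j,k\}$ such that $i^2=p$, $j^2=q$ and $k=ij=-ji$, where $p,q\in F^{\times}$. It is \emph{non-split} if it is not isomorphic to $F^{2\times2}$, or equivalently, if it is a division algebra.
\end{definition}

We write $x=\sum_{e\in E}x_e e$. The coordinate $x_1$ is the scalar part of $x$, and the conjugate $\bar x$ is obtained by negating the other three coordinates. We need only the basic rules of quaternion arithmetic [1, Ch.~III]: the elements of $E$ are invertible, any two of them commute or anticommute, and
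\begin{equation}
\label{rules}
(e^{-1}x)_1=x_e\quad(e\in E),\qquad x+\bar x=2x_1,\qquad \overline{xy}=\bar y\,\bar x,\qquad N(x):=x\bar x\in F.
\end{equation}
In particular, $x$ is a root of $X^2-2x_1X+N(x)$.

The value $R(H)=8$ is classical for Hamilton's quaternions; see Howell and Lafon [2]. For every non-split $H$, the bound $R(H)\geq8$ follows from de Groote's description of division algebras of minimal rank [3], [4, Ch.~17]. The matching upper bound is due to Lysikov [5] (see also [6]). The proof in [5] establishes a criterion for the existence of so-called two-component algorithms, and then lists eight vectors for which sixteen linear dependences have to be checked against the multiplication table. The argument below needs neither the criterion nor these checks, and the constants $p,q$ do not occur in it. We also prove the lower bound directly.

We start from the action of $E$ on $H$ by inner automorphisms. Actions of this kind have been used before to explain Strassen's algorithm [7, 8].

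\begin{definition}
For $x,y\in H$, put $x*y=\sum_{e\in E}x_e\,eye^{-1}$.
\end{definition}

This bilinear map has rank at most $4$. Indeed, $ede^{-1}=\pm d$ for all $d,e\in E$, so
\begin{equation}
\label{star}
x*y=\sum_{d\in E}h_d(x)\,y_d\,d,
\end{equation}
where each $h_d(x)$ is a linear form $x_1\pm x_i\pm x_j\pm x_k$.

\begin{lemma}
Let $H$ be a quaternion algebra over $F$, $\mathop{\mathrm{char}}F\neq2$, and let $w=1+i+j+k$. Then for all $x,y\in H$
\begin{equation}
\label{main}
2xy=(x*y)\,w+\bar x*(y\bar w).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $x=e\in E$. The scalar part of $e^{-1}w$ is $w_e=1$, so $2=e^{-1}w+\bar w\,\bar e^{-1}$ by \eqref{rules}. Write $\bar e=\varepsilon e$ with $\varepsilon=\pm1$, and multiply on the left by $ey$:
\[
2ey=(eye^{-1})\,w+\varepsilon\,e(y\bar w)e^{-1}=(e*y)\,w+\bar e*(y\bar w).\qedhere
\]
\end{proof}

\begin{corollary*}
Every quaternion algebra $H$ over a field of characteristic other than $2$ satisfies $R(H)\leq8$.
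\end{corollary*}

\begin{proof}
Substituting \eqref{star} into \eqref{main} gives
\begin{equation}
\label{alg}
xy=\frac12\sum_{d\in E}h_d(x)\,y_d\cdot dw+\frac12\sum_{d\in E}h_d(\bar x)\,(y\bar w)_d\cdot d,
\end{equation}
which is a bilinear algorithm of length $8$.
\end{proof}

For the lower bound we use the standard substitution method to confine the first factor to a plane, as Jain [9] does over the reals. In place of a rank estimate for the resulting matrix pencil, we use the equality $(at)(t^{-1}b)=ab$.

\begin{theorem}[Lysikov]
If $H$ is a non-split quaternion algebra over a field $F$ with $\mathop{\mathrm{char}}F\neq2$, then $R(H)=8$.
\end{theorem}

\begin{proof}
By the corollary, it remains to rule out a representation $xy=\sum_{s=1}^7f_s(x)g_s(y)z_s$, in which zero terms are allowed. Choose $a\neq0$ with $f_5(a)=f_6(a)=f_7(a)=0$. Then $z_1,\dots,z_4$ span $aH=H$, so they form a basis.

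The subspace $\{t\in H\mid f_6(at)=f_7(at)=0\}$ contains $1$ and has dimension at least $2$, so it contains a plane $K=F+Fc$. This plane is a field, because $c$ is quadratic over $F$ and $H$ has no zero divisors. Choose $b\neq0$ with $g_5(b)=g_5(cb)=0$, so that $g_5$ vanishes on $Kb$. For every nonzero $t\in K$ we get
\begin{equation}
ab=(at)(t^{-1}b)=\sum_{s=1}^4f_s(at)\,g_s(t^{-1}b)\,z_s.
\end{equation}
For each $s\leq4$, the linear form $t\mapsto f_s(at)$ vanishes at some nonzero point of the plane $K$. Hence each coordinate of $ab$ in the basis $z_1,\dots,z_4$ is zero. Thus $ab=0$, which is impossible in a division algebra.
\end{proof}

Our contribution to the upper bound is identity \eqref{main} and its derivation. The underlying tensor decomposition is Lysikov's: shifting the arguments of the trilinear form $(xyz)_1$ cyclically turns \eqref{alg} into the algorithm of [5] with parameters $(\alpha,\beta,\gamma)=(1/p,\,1/q,\,-1/(pq))$.

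Varying $w$ also gives the second theorem of [5], which is stated there without proof. Two algorithms for the multiplication in $H$ are \emph{equivalent} in the sense of de Groote [10] if one is obtained from the other by reordering the terms, rescaling the factors within terms, and replacing every $(f_s,g_s,z_s)$ by $(f_s\circ A^{-1},g_s\circ B^{-1},C(z_s))$. Here $A,B,C$ are linear bijections of $H$ with $A(x)B(y)=C(xy)$ for all $x,y$.

\begin{theorem}[Lysikov]
If $H$ is a non-split quaternion algebra over a field $F$ with $\mathop{\mathrm{char}}F\neq2$, then the multiplication in $H$ has infinitely many pairwise inequivalent optimal algorithms.
\end{theorem}

\begin{proof}
For $u\neq0$ put $\tau(u)=u_1^2/N(u)$. This function is unchanged by rescaling $u$. It is also unchanged by $F$-algebra automorphisms of $H$, since $X^2-2u_1X+N(u)$ is the minimal polynomial of $u$ when $u\notin F$. To an optimal algorithm we attach the finite set
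\begin{equation}
S=\{\tau(z_s^{-1}z_{s'})\mid 1\leq s,s'\leq8\}.
\end{equation}
Given $A,B,C$ as above, put $a=A(1)$ and $b=B(1)$. Then $C(x)=A(x)b=aB(x)$, so $a,b\neq0$ and $\sigma(x)=a^{-1}C(x)b^{-1}$ is an automorphism. Since $C(z_s)^{-1}C(z_{s'})=b^{-1}\sigma(z_s^{-1}z_{s'})b$, equivalent algorithms have the same set $S$.

Now let $w=\lambda+i+j+k$ with $\lambda\in F^{\times}$. The computation in Lemma 1 gives $2w_e\,ey=(e*y)w+\bar e*(y\bar w)$ for $e\in E$. So \eqref{alg} remains valid if $x$ is replaced on its right-hand side by $\sum_e(x_e/w_e)e$. This algorithm is optimal by Theorem 1. Its vectors $z_s$ include nonzero multiples of $1$ and $w$, so its set $S$ contains
\begin{equation}
\tau(w)=\frac{\lambda^2}{\lambda^2+\nu},\qquad\text{where }\nu=N(i+j+k)\neq0.
\end{equation}
Each value arises from at most two $\lambda$, and $F$ is infinite by Wedderburn's theorem that finite division rings are commutative. Therefore infinitely many different sets $S$ occur.
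\end{proof}

Admitting also the symmetries that permute the three tensor factors merges at most six classes into one, so Theorem 2 holds under that convention as well.

\smallskip
{\bf Bibliography}

\begin{enumerate}
\item T.~Y.~Lam. Introduction to quadratic forms over fields.~--- American Mathematical Society, 2005.
\item T.~D.~Howell, J.-C.~Lafon. The complexity of the quaternion product.~--- Technical Report TR 75-245, Cornell University, 1975.
\item H.~F.~de Groote. Characterization of division algebras of minimal rank and the structure of their algorithm varieties // SIAM Journal on Computing.~--- 1983.~--- vol.~12, no.~1.~--- pp.~101--117.
\item P.~B\"{u}rgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras.~--- arXiv:1206.5501, 2012.
\item V.~V.~Lysikov. On the algebras of almost minimal rank // Discrete Mathematics and Applications.~--- 2012.~--- doi:10.1515/dma-2012-034.
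\item J.~A.~Grochow, C.~Moore. Matrix multiplication algorithms from group orbits.~--- arXiv:1612.01527, 2016.
\item C.~Ikenmeyer, V.~Lysikov. Strassen's $2\times2$ matrix multiplication algorithm: a conceptual perspective.~--- arXiv:1708.08083, 2017.
\item H.~Jain. Bounds on the real tensor rank of octonion multiplication.~--- arXiv:2608.16649, 2026.
\item H.~F.~de Groote. On varieties of optimal algorithms for the computation of bilinear mappings I // Theoretical Computer Science.~--- 1978.~--- vol.~7, no.~1.~--- pp.~1--24.
\end{enumerate}

\end{document}
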